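\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hk}{\mathcal{H}^k}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\midsec}{\operatorname{mid}}

\title{Sparse Manifold Function Encoder: Intrinsic Rates on $C^1$ Manifolds and a Barrier on Lipschitz Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Manifold Function Encoder (MFE) of Hu, Jin and Zhang describes a $k$-dimensional Lipschitz manifold in $[0,1]^d$, and a function on it, by a full tensor grid of Legendre moments. Its convergence rate is governed by $d$. We ask whether sparse grids, that is, downward closed sets of moments, can replace $d$ by $k$, and show that the answer depends on the continuity of the tangent plane. We give one explicit set of $\mathcal{O}(N)$ moments from which a nonlinear decoder recovers an unknown compact embedded manifold, and an $L^2$-bounded function on it, with error $\mathcal{O}(N^{-r/k})$ in $(C^r)'$ if the manifold is $C^\infty$. The same rate holds up to logarithms if the manifold is $C^1$, and no basis has a better rate. In contrast, for $1\leq k<d$ and every $\varepsilon>0$ we construct a bi-Lipschitz image of a $k$-dimensional cube on which every downward closed set of $N$ moments, with any decoder, has worst-case error at least $cN^{-(1+\varepsilon)r/d}$ over functions bounded by one. This manifold is differentiable everywhere and is $C^\infty$ except at one point. Thus the full tensor grid has the best exponent among downward closed sets on the class of Lipschitz manifolds, although on each $C^1$ manifold almost all of it can be discarded.
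\end{abstract}

\section{Introduction}
A neural operator for PDEs on varying geometries has to turn the geometry, and the data attached to it, into a vector of fixed length. The Manifold Function Encoder (MFE) of Hu, Jin and Zhang \cite{hu2025} does this by integrating a fixed basis of the cube $V=[0,1]^d$ over the manifold. It needs no reference domain, and it applies to Lipschitz manifolds of any dimension $k$ and any topology. With $N=n^d$ tensor Legendre polynomials, the reconstruction error in $(C^r(V))'$ is shown there to be $\mathcal{O}(N^{-(r-s)/d})$ for $d/2<s<r$. The loss of $s$ is not essential, since Jackson's theorem gives $\mathcal{O}(N^{-r/d})$ for arbitrary measures; see \cite{catala2022} for sharp bounds of this kind in the Wasserstein distance. The more serious limitation is the denominator $d$, which makes a curve as expensive to encode as a solid. The subsequent MENO architecture \cite{xu2026} and the Interface Autoencoder \cite{zhu2026} also use full tensor grids of coefficients.

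The standard way to reduce a tensor grid is to keep a downward closed subset of it, such as a hyperbolic cross or an adaptively grown sparse grid \cite{bungartz2004,cohen2015}. The usual justification is mixed or anisotropic smoothness. That is not available here, because the test functions are merely of class $C^r$, so any gain has to come from the thinness of the manifold. For $k=0$ such a gain is known: finitely supported measures are determined by moments on index sets of hyperbolic cross type \cite{diederichs2021,sauer2018}. These are the closest earlier results that we know of. They concern exact recovery and do not give rates for $k\geq1$.

In this work we determine the best exponent for $1\leq k<d$. It is $r/k$ for $C^1$ manifolds and $r/d$ for the class of Lipschitz manifolds. The second fact is not visible from covering numbers, which have the same order in both classes. It comes from potential theory. A set of small dimension can restrain polynomials near some of its points almost as strongly as an interval does, and a Lipschitz manifold can pass through the $d$-th Cartesian power of such a set.

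\textbf{Contributions.} (i) We construct one nested family of downward closed sets with $\mathcal{O}(N)$ elements, independent of $k$, $r$ and the manifold. It identifies a compact embedded manifold and an $L^2$-bounded function on it at the rate $N^{-r/k}$ in the $C^\infty$ case, and at the rate $(N/\log^dN)^{-r/k}$ in the $C^1$ case, stably under noise (Theorem \ref{thm:upper}). (ii) Our main result is a Lipschitz manifold, depending on $\varepsilon$ and smooth except at one point, on which no downward closed set does better than $N^{-(1+\varepsilon)r/d}$ (Theorem \ref{thm:barrier}). This remains true if the manifold is known and the set is chosen adaptively. (iii) We show that $N^{-r/k}$ is optimal among all bases, and that for exact data the sparse encoder also attains it on meshes and other semialgebraic manifolds (Theorems \ref{thm:width} and \ref{thm:mesh}).

Section \ref{sec:setup} defines the error that we study. Section \ref{sec:sparse} introduces the sparse encoder and proves its convergence, and Section \ref{sec:barrier} constructs the Lipschitz example. Optimality and meshes are treated in Section \ref{sec:further}, and Section \ref{sec:conclusions} lists what is left open.

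\section{Problem Setup}\label{sec:setup}
Throughout, $1\leq k<d$ and $r\geq1$ are integers and $V:=[0,1]^d$. A Lipschitz manifold is a nonempty compact set $M\subset V$ that is locally bi-Lipschitz equivalent to a ball or half-ball of $\R^k$. We write $\mu_M:=\Hk|_M$ and
\begin{equation}
\norm{\sigma}_{-r}:=\norm{\sigma}_{(C^r(V))'}=\sup_{\norm{\phi}_{C^r(V)}\leq1}\int\phi\,d\sigma
\end{equation}
for a signed measure $\sigma$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\ell_i$, $i\in\N_0^d$, be the tensor Legendre polynomials, orthonormal in $L^2(V)$. For a finite set $\Lambda\subset\N_0^d$, a finite positive Borel measure $\nu$ on $V$ and $g\in L^2(\nu)$, put
\begin{equation}
\Phi_\Lambda(\nu,g):=\left(\int\ell_i\,d\nu,\ \int g\,\ell_i\,d\nu\right)_{i\in\Lambda}\in\R^{2|\Lambda|},\qquad \Pi_\Lambda:=\operatorname{span}\{\ell_i:i\in\Lambda\}.
\end{equation}
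The encoder of \cite{hu2025} is $(M,f)\mapsto\Phi_\Lambda(\mu_M,f)$ with $\Lambda=\{0,\dots,n-1\}^d$.

The set $\Lambda$ is \emph{downward closed} if $i\in\Lambda$ and $i'\leq i$ coordinatewise imply $i'\in\Lambda$. In that case $\Pi_\Lambda$ is spanned by the monomials $x^i$, $i\in\Lambda$, and is invariant under translations and dilations. Every downward closed set with at most $N$ elements lies in the hyperbolic cross
\begin{equation}
\Gamma_N:=\{i\in\N_0^d:(1+i_1)\cdots(1+i_d)\leq N\}.
\end{equation}

\begin{definition}[identification error]
For $0\leq\delta\leq1$ let
\begin{equation}
\E_r(M,\Lambda,\delta):=\sup\big(\norm{\mu_M-\nu}_{-r}+\norm{f\mu_M-g\nu}_{-r}\big),
\end{equation}
where the supremum is over all finite positive measures $\nu$ on $V$ and all $f,g$ such that $\norm{f}_{L^2(\mu_M)}\leq1$, $\norm{g}_{L^2(\nu)}\leq1$ and $|\Phi_\Lambda(\mu_M,f)-\Phi_\Lambda(\nu,g)|\leq\delta$ in the Euclidean norm.
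\end{definition}
\noindent An upper bound on $\E_r$ provides a decoder. Given the encoded vector up to an error $\delta/2$, return any pair $(\nu,g)$ with $\norm{g}_{L^2(\nu)}\leq1$ that fits the data within $\delta/2$. This is a convex feasibility problem in $(\nu,g\nu)$, and it uses no knowledge of $M$, $k$ or $r$.

Our lower bounds produce a function $f$ with $|f|\leq1$ whose moments on $\Lambda$ vanish. Then $(M,f)$ and $(M,-f)$ have the same encoded vector. Every decoder, even one that knows $M$, therefore errs by at least $\norm{f\mu_M}_{-r}$ on one of them.

\section{Sparse Manifold Function Encoder}\label{sec:sparse}
A $C^1$ manifold is locally a graph over $k$ of the coordinates. This suggests using a high degree in $k$ variables at a time, and a low degree in the others to tell the sheets apart.

\begin{definition}[sparse index set]
For $i\in\N_0^d$ let $a_1\geq\dots\geq a_d$ be the numbers $1+i_1,\dots,1+i_d$ in decreasing order, and let $a_{d+1}:=1$. Define
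\begin{equation}
\Lambda_N:=\Big\{i\in\N_0^d:\ \min_{1\leq j\leq d}a_1^{\,j}\,a_{j+1}^{\,d}\leq N\Big\}.
\end{equation}
The sparse MFE is $\Phi_{\Lambda_N}$.
\end{definition}
\noindent The power $d$ on $a_{j+1}$ removes the logarithm from the size of the hyperbolic cross, as in the energy-based sparse grids of \cite{bungartz2004}. We say that a polynomial has \emph{type} $(n,D)$, where $D\leq n$, if its degree is less than $n$ in each of some $k$ variables and less than $D$ in each of the others.

\begin{property}\label{pr:index}
The set $\Lambda_N$ is downward closed, $\Lambda_N\subset\Gamma_N$, and $N\leq|\Lambda_N|\leq d2^{d+1}N$. The space $\Pi_{\Lambda_N}$ contains the polynomials of degree less than $\lfloor N^{1/d}\rfloor$ in each variable, and the polynomials of type $(n,D)$ whenever $n^kD^d\leq N$.
\end{property}
\begin{proof}
Each $a_j$ is nondecreasing in $i$, and $a_1\cdots a_d\leq a_1^ja_{j+1}^d$. This gives the first two claims. The indices $(m,0,\dots,0)$ with $m<N$ belong to $\Lambda_N$.

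For $j=d$, at most $N$ indices satisfy $a_1^ja_{j+1}^d\leq N$. For $j<d$, fix the positions of the $j$ largest entries and the value $a=a_{j+1}$. There are at most $N/a^d$ choices for these entries and at most $da^{d-j-1}$ for the others. Summing over $a$ and the positions gives at most $2d\binom djN$ indices, and summing over $j$ gives the upper bound. The last sentence follows by taking $j=d$ and $j=k$.
\end{proof}

\subsection{Convergence Theory}
We use Jackson's theorem in the following form \cite{devore1993}: a function $F\in C^m(V)$ is within $Cn^{-m}\norm{F}_{C^m(V)}$, uniformly on $V$, of a polynomial of degree less than $n$ in each variable. By Property \ref{pr:index} this already gives
\begin{equation}\label{eq:ambient}
\E_r(M,\Lambda_N,0)\leq CN^{-r/d}
\end{equation}
for every Lipschitz manifold.

To do better, we approximate test functions only near $M$, and use the moments of $\mu_M$ to force $\nu$ to stay near $M$. This use of a nonnegative polynomial as a certificate is familiar from super-resolution \cite{decastro2012}.

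\begin{property}\label{pr:certificate}
Let $0\in\Lambda$. Suppose that for every $\phi$ with $\norm{\phi}_{C^r(V)}\leq1$ there are $p,W\in\Pi_\Lambda$ such that
\begin{equation}
|\phi-p|^2\leq W\leq A\ \text{ on }V,\qquad W\leq\eta^2\ \text{ on }M.
\end{equation}
Then $\E_r(M,\Lambda,\delta)\leq C(\eta+\sqrt\delta)$, where $C$ depends only on $A$ and $\Hk(M)$.
\end{property}
\begin{proof}
By orthonormality, the integrals of any $P\in\Pi_\Lambda$ against $\mu_M-\nu$ and $f\mu_M-g\nu$ are at most $\delta\norm{P}_{L^2(V)}\leq\delta\norm{P}_{C(V)}$ in absolute value. In particular $\nu(V)\leq\Hk(M)+1$ and $\int W\,d\nu\leq\eta^2\Hk(M)+A\delta$. The Cauchy--Schwarz inequality gives
\begin{equation}
\left|\int\phi\,d(f\mu_M-g\nu)\right|\leq\delta(1+\sqrt A)+\Big(\int W\,d\mu_M\Big)^{1/2}+\Big(\int W\,d\nu\Big)^{1/2}\leq C(\eta+\sqrt\delta).
\end{equation}
The same argument applies to $\mu_M-\nu$, since both measures have bounded mass.
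\end{proof}

\begin{theorem}[convergence rate of sparse MFE]\label{thm:upper}
Let $M\subset V$ be a compact embedded $k$-dimensional submanifold, with or without boundary. Let $N\geq2$ and $0\leq\delta\leq1$.
\begin{itemize}
\item[(a)] If $M$ is of class $C^1$, then $\E_r(M,\Lambda_N,\delta)\leq C\big((N/\log^dN)^{-r/k}+\sqrt\delta\big)$.
\item[(b)] If $M$ is of class $C^\infty$, then $\E_r(M,\Lambda_N,\delta)\leq C\big(N^{-r/k}+\sqrt\delta\big)$.
\end{itemize}
The constant $C$ depends only on $M$, $r$ and $d$.
\end{theorem}
\begin{proof}
Since $\E_r\leq C$, we may assume that $N$ is large. Fix $\phi$ in the unit ball of $C^r(V)$ and extend it to $\R^d$ with $C^r$ norm at most $C$.

1. \emph{Charts.} Every tangent plane of $M$ projects isomorphically onto some coordinate $k$-plane. Hence there are open sets $O_1,\dots,O_m$ covering $M$, sets $I_j$ of $k$ coordinates, and Lipschitz maps $\rho_j:\R^k\to\R^d$ such that
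\begin{equation}\label{eq:graph}
x=\rho_j(x_{I_j})\quad\text{for }x\in M\cap O_j.
\end{equation}
In case (b) the $\rho_j$ can be taken smooth. Let $O_0:=\R^d\setminus M$, and let $\chi_0,\dots,\chi_m$ be a smooth partition of unity on $V$ with $\operatorname{supp}\chi_j\subset O_j$.

2. \emph{Local certificates for (a).} For each $n$ there are probability measures $\kappa_t$ on $[0,1]^k$, indexed by $t\in[0,1]^k$, such that
\begin{equation}
\int|t'-t|^{2r}\,d\kappa_t(t')\leq Cn^{-2r}
\end{equation}
and $t\mapsto\int F\,d\kappa_t$ is a polynomial of degree less than $n$ in each variable for every continuous $F$. They are obtained from the generalized Jackson kernel with exponent $2r+2$ \cite[Chapter 7, \S2]{devore1993} by the cosine substitution and tensor products.

Let $T_z$ be the Taylor polynomial of $\phi$ of degree $r-1$ at $z$. For $j\geq1$ define
\begin{equation}
p_j(x):=\int T_{\rho_j(t')}(x)\,d\kappa_{x_{I_j}}(t'),\qquad W_j(x):=\int|x-\rho_j(t')|^{2r}\,d\kappa_{x_{I_j}}(t'),
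\end{equation}
and set $p_0:=0$, $W_0:=1$. These are polynomials of type $(n+2r,2r+1)$. Taylor's theorem and Jensen's inequality give $|\phi-p_j|^2\leq CW_j$ on $V$, and $W_j\leq C$ on $V$. By \eqref{eq:graph}, $W_j\leq Cn^{-2r}$ on $M\cap O_j$.

3. \emph{Gluing.} Let $b_j$ be the tensor Bernstein polynomial of $\chi_j$ of degree $D$ in each variable. Then $b_j\geq0$ and $\sum_jb_j=1$ on $V$. By Hoeffding's inequality for the binomial distribution, $b_j\leq Ce^{-cD}$ on $V\setminus O_j$. Put $p:=\sum_jb_jp_j$ and $W:=C\sum_jb_jW_j$. By convexity $|\phi-p|^2\leq W$ on $V$. Moreover $W\leq C$ on $V$ and
\begin{equation}
W\leq C(n^{-2r}+e^{-cD})\quad\text{on }M.
\end{equation}
Each summand of $p$ and $W$ has type $(n+D+2r,D+2r+1)$. Choose $D=\lceil C'\log N\rceil$ with $C'$ large, and then $n=\lfloor c'(N/\log^dN)^{1/k}\rfloor$ with $c'$ small. Property \ref{pr:index} gives $p,W\in\Pi_{\Lambda_N}$, and Property \ref{pr:certificate} proves (a).

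4. \emph{Proof of (b).} Let $\phi_j:=\phi\circ\rho_j$, which is bounded in $C^r([0,1]^k)$, and set
\begin{equation}
\tilde\phi(x):=\sum_{j\geq1}\chi_j(x)\phi_j(x_{I_j}),\qquad w(x):=\chi_0(x)+\sum_{j\geq1}\chi_j(x)|x-\rho_j(x_{I_j})|^2.
\end{equation}
Then $|\phi-\tilde\phi|^2\leq Cw$ on $V$, and $w$ is smooth and vanishes on $M$.

Fix an integer $\beta>r(k+d)/k$. Taking differences of Jackson approximations, we write $\chi_j=\sum_{u\geq0}\chi_{j,u}$ and $\phi_j=\sum_{v\geq0}\phi_{j,v}$. The terms have degree less than $2^u$ and $2^v$ in each variable, and they are bounded by $C2^{-\beta u}$ and $C2^{-rv}$, respectively. The product $\chi_{j,u}(x)\phi_{j,v}(x_{I_j})$ has type $(2^{u+v},2^u)$. Let $p\in\Pi_{\Lambda_N}$ be the sum of the products with $2^{vk+u(k+d)}\leq N$. Summing the omitted terms first over $v$ gives
\begin{equation}
\|\tilde\phi-p\|_{C(V)}\leq C\sum_{u\geq0}2^{-\beta u}\,2^{ur(k+d)/k}N^{-r/k}\leq CN^{-r/k}.
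\end{equation}
Since $w$ is smooth, Jackson's theorem gives $\tilde w\in\Pi_{\Lambda_N}$ with $w\leq\tilde w\leq w+CN^{-2r/k}$ on $V$. Property \ref{pr:certificate} now applies with $W:=C(\tilde w+N^{-2r/k})$.
\end{proof}

\begin{remark}
Part (a) uses only \eqref{eq:graph}. It therefore holds for every Lipschitz manifold that is locally contained in a Lipschitz graph over a coordinate $k$-plane. Both parts also hold with $\Gamma_N$ in place of $\Lambda_N$, because $\Gamma_N\supset\Lambda_N$.
\end{remark}

\section{A Barrier on Lipschitz Manifolds}\label{sec:barrier}
We now show that Theorem \ref{thm:upper} breaks down for Lipschitz manifolds. For an axis-parallel box $Q\subset\R^d$, let $\midsec(Q)$ be its $k$-dimensional section through the center, parallel to the first $k$ axes.

\begin{theorem}[barrier for downward closed sets]\label{thm:barrier}
For every $\varepsilon>0$ there is a bi-Lipschitz homeomorphism $H:V\to V$, differentiable everywhere and $C^\infty$ except at one point, such that $M:=H(\midsec(V))$ has the following property. For every $N\geq1$ there is a function $f_N$ on $M$ with $|f_N|\leq1$ such that
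\begin{equation}
\int_Mf_N\,\ell_i\,d\Hk=0\quad\text{for all }i\in\Gamma_N,\qquad\norm{f_N\mu_M}_{-r}\geq c_rN^{-(1+\varepsilon)r/d}\quad\text{for all }r\geq1.
\end{equation}
Here $c_r>0$ does not depend on $N$. In particular, $(M,f_N)$ and $(M,-f_N)$ have the same encoded vector for every downward closed set with at most $N$ elements.
\end{theorem}

The construction draws on two known ideas. Thin subsets of the line can have Green functions almost as regular as that of an interval \cite{andrievskii2005,carleson2004}. Uniformly disconnected sets can be threaded by quasicircles \cite{macmanus1999} and, if their dimension is small, by bi-Lipschitz planes \cite{badger2019}. We need quantitative versions of both and prove them below. Passing through a bad set is not enough for our purpose, because $f_N$ has to be bounded with respect to $\Hk$. For this reason we use many well shielded points at once, and corrugate the manifold at a scale that the polynomials cannot resolve.

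\subsection{A Thin Set That Restrains Polynomials}
Fix $0<\theta<1/4$ with $(1+2\theta)/(1-2\theta)\leq1+\varepsilon$, and let $K:=\lceil4/\theta\rceil$. Choose integers $R>q\geq2$ such that
\begin{equation}\label{eq:parameters}
R\geq\max\{4^{1/\theta},K+1\},\qquad k-\theta\leq ds<k,\qquad\text{where }s:=\frac{\log q}{\log R}.
\end{equation}
Put $a:=8\log R+1$ and $\gamma:=(a+\log4)/(a+\log5)<1$, and choose an integer $L\geq1$ with $\gamma^L\leq1/R$. In the rest of this section $J$ is a sufficiently large integer and $h:=R^{-J}$. Constants may depend on the parameters just fixed, but not on $J$ or on the thickness $\tau$ below. Define
\begin{equation}
\begin{split}
A_n&:=\Big\{\sum_{u=1}^nj_uR^{-u}:j_u\in\{0,\dots,q-1\}\Big\},\\
Z&:=\{jR^{-u}:j,u\in\Z,\ L\leq u\leq J,\ |j|\leq R^L\},\\
Y&:=A_J+Z\subset h\Z\cap[-1,2),\qquad Y_\tau:=Y+[0,\tau].
\end{split}
\end{equation}
Thus $A_J$ is a discrete Cantor set of dimension $s$. At every scale, $Y$ surrounds each point of $A_J$ with a comb of Cantor pieces. The combs do not increase the dimension.

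\begin{property}\label{pr:thin}
For every $s'>s$ there is $C_0$ such that, for every bounded interval $I$ and $0<\rho\leq|I|$, the set $Y\cap I$ is covered by at most $C_0(|I|/\rho)^{s'}$ intervals of length $\rho$.
\end{property}
\begin{proof}
It suffices to treat $|I|=R^{-u_0}$ and $\rho=R^{-u_1}$ with integers $0\leq u_0\leq u_1$. Every point of $A_J$ is within $\rho$ of $\tilde A:=R^{-u_0}(\Z+A_{u_1-u_0})$. This set has period $|I|$ and $q^{u_1-u_0}$ points per period.

Let $z=jR^{-u}\in Z$. If $u\leq u_0$, then $\tilde A+z=\tilde A$. If $u\geq u_1+L$, then $|z|\leq\rho$. At most $(u_1-u_0+L)(2R^L+1)$ elements of $Z$ remain. Hence $Y$ lies within $2\rho$ of a union of $C(1+u_1-u_0)$ translates of $\tilde A$, and $C(1+u_1-u_0)R^{s(u_1-u_0)}$ intervals suffice.
\end{proof}

Nevertheless, a polynomial that is bounded on $Y_\tau$ needs degree almost $1/h$ to oscillate at scale $h$ near $A_J$, even when $\tau$ is very small.

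\begin{property}\label{pr:shield}
Let $e^{-J^2}\leq\tau\leq h/2$, and let $p$ be a polynomial in one variable of degree at most $h^{2\theta-1}$. Then
\begin{equation}
|p(z)|\leq e\norm{p}_{C(Y_\tau)}\quad\text{for all }z\in\mathbb{C}\text{ with }\operatorname{dist}(z,A_J)\leq h^{1-\theta}.
\end{equation}
\end{property}
\begin{proof}
Assume $\norm{p}_{C(Y_\tau)}=1$. The function $v:=\max\{\log|p|,0\}$ is continuous and subharmonic, and it vanishes on $Y_\tau$. Fix $x\in A_J$, and write $D(z,\rho)$ for the closed disc with center $z$ and radius $\rho$.

1. \emph{One tooth of a comb.} Let $L\leq u\leq(1-\theta)J$ and $\rho:=R^{-u}$, and let $\xi$ be real with $|\xi-x|\leq R^L\rho$. We claim that
\begin{equation}\label{eq:tooth}
\max_{D(\xi,2\rho)}v\leq\gamma\max_{D(\xi,7\rho)}v.
\end{equation}
Choose an integer $j$ with $|j|\leq R^L$ and $|x+j\rho-\xi|\leq\rho$. Let $x'\in A_u$ consist of the first $u$ digits of $x$. The set
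\begin{equation}
T:=x'+j\rho+\rho A_{J-u}+[0,\tau]
\end{equation}
lies in $Y_\tau$. It also lies in an interval of length $\rho$ that contains $x+j\rho$, so $T\subset D(\xi,2\rho)$.

Let $\omega$ be the uniform probability measure on $T$. For $0\leq i\leq J-u$, the set $T$ is covered by $q^i$ grid intervals of length $\rho R^{-i}$, each of mass $q^{-i}$. Hence $\omega(D(z,\rho R^{-i}))\leq4q^{-i}$ for all $z$. Also $\omega(D(z,t))\leq2tq^{u-J}/\tau$ for all $t>0$. Splitting the range of integration at $\tau$ and at the points $\rho R^{-i}$, we find for large $J$ that
\begin{equation}
U(z):=\int\log\frac{\rho}{|z-\zeta|}\,d\omega(\zeta)\leq\int_0^\rho\omega(D(z,t))\frac{dt}t\leq8\log R+q^{-\theta J}(4J^2+2)\leq a.
\end{equation}
The potential $U$ is continuous, and it is harmonic off $T$. It satisfies $U\leq-\log5$ on $\partial D(\xi,7\rho)$ and $U\geq-\log4$ on $D(\xi,2\rho)$. Since $v=0$ on $T$, the maximum principle on $D(\xi,7\rho)\setminus T$ gives
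\begin{equation}
v\leq\frac{a-U}{a+\log5}\,\max_{D(\xi,7\rho)}v\quad\text{on }D(\xi,7\rho),
\end{equation}
which implies \eqref{eq:tooth}.

2. \emph{One comb.} Put $S_u:=\max_{D(x,R^{-u})}v$ and let $L\leq u\leq(1-\theta)J-L$. For real $\xi$ with $|\xi-x|\leq R^{-u}/2$, apply \eqref{eq:tooth} at the levels $u+L,\dots,u+1$. Since $R\geq14$, the successive discs are nested and lie in $D(x,R^{-u})$. Therefore $v(\xi)\leq\gamma^LS_u\leq S_u/R$.

In the upper half of the unit disc, the harmonic measure of the semicircle at $w$ is $\frac2\pi\arg\frac{1+w}{1-w}\leq\frac4\pi|w|$. Applying the maximum principle in both halves of $D(x,R^{-u}/2)$, we obtain
\begin{equation}\label{eq:comb}
S_{u+1}\leq\Big(\frac1R+\frac{8}{\pi R}\Big)S_u\leq\frac4R\,S_u\leq R^{\theta-1}S_u.
\end{equation}

3. \emph{All scales.} Since $|p|\leq1$ on $[0,\tau]\subset Y_\tau$, Bernstein's growth estimate gives $|p(z)|\leq(C/\tau)^{\deg p}$ for $|z|\leq2$. Thus $S_L\leq CJ^2h^{2\theta-1}$. Iterating \eqref{eq:comb} up to $u:=\lfloor(1-\theta)J\rfloor-L$ yields
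\begin{equation}
S_u\leq CJ^2h^{(1-\theta)^2+2\theta-1}=CJ^2h^{\theta^2}\leq1.
\end{equation}
As $R^{-u}\geq h^{1-\theta}$, the proof is complete.
\end{proof}

Let $\lambda_\tau$ be $\tau^{-1}$ times Lebesgue measure on $Y_\tau$, so that each interval $y+[0,\tau]$ has mass one. We use the inequalities of Nikolskii and Markov \cite{devore1993}: on $[0,1]$, a polynomial of degree $m$ satisfies $\norm{p}_\infty\leq(m+1)^2\norm{p}_1$ and $\norm{p'}_\infty\leq2m^2\norm{p}_\infty$.

\begin{corollary}\label{cor:sigma}
For $e^{-J^2}\leq\tau\leq h/2$ there is a function $\sigma_\tau$ on $Y_\tau$ such that $|\sigma_\tau|\leq C$, $\sigma_\tau\geq1/2$ on $A_{J-1}+[0,\tau]$, and $\int\sigma_\tau p\,d\lambda_\tau=0$ whenever $\deg p\leq h^{2\theta-1}$.
\end{corollary}
\begin{proof}
Let $\sigma'$ equal $(-1)^j\binom Kj$ on $x+jh+[0,\tau]$ for $x\in A_{J-1}$ and $0\leq j\leq K$, and zero elsewhere. These intervals lie in $Y_\tau$. They are disjoint because $A_{J-1}\subset Rh\Z$ and $K<R$.

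The integral $\int\sigma'p\,d\lambda_\tau$ is a sum of at most $h^{-1}$ averages of $K$-th differences of $p$ with step $h$. By Property \ref{pr:shield} and Cauchy's estimate, each difference is at most $Ch^{\theta K}\norm{p}_{C(Y_\tau)}$. Nikolskii's inequality on each interval gives $\norm{p}_{C(Y_\tau)}\leq Ch^{-2}\norm{p}_{L^1(\lambda_\tau)}$. Since $\theta K\geq4$,
\begin{equation}
\Big|\int\sigma'p\,d\lambda_\tau\Big|\leq Ch\norm{p}_{L^1(\lambda_\tau)}\leq\frac12\norm{p}_{L^1(\lambda_\tau)}.
\end{equation}
By the Hahn--Banach theorem, this functional on polynomials of degree at most $h^{2\theta-1}$ is represented by some $\sigma''$ with $|\sigma''|\leq1/2$. Take $\sigma_\tau:=\sigma'-\sigma''$.
\end{proof}

\subsection{Threading the Product Set}
The set $Y^d$ has dimension $ds<k$, which leaves room for a $k$-dimensional manifold to visit all of it. Let $Q_0:=[-3,3]^d$.

\begin{property}\label{pr:thread}
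There is a $C^\infty$ diffeomorphism $G$ of $Q_0$, equal to the identity near $\partial Q_0$ and with bi-Lipschitz constant bounded independently of $J$, such that
\begin{equation}
G(\midsec(Q_0))\supset y+[0,h/2]^k\times\{0\}^{d-k}\quad\text{for every }y\in Y^d.
\end{equation}
\end{property}
\begin{proof}
1. \emph{A tree of boxes.} Fix $s<s'<k/d$. Let $B$ be a large power of $R$, and let $j_*$ be the largest integer with $B^{-j_*}\geq h$. For $0\leq j\leq j_*$, let $Y^{(j)}$ be the union of the closed intervals of the grid $B^{-j}\Z$ whose distance from $Y$ is at most $B^{-j}$. Then $Y^{(0)}=[-3,3]$, and $Y^{(j+1)}$ lies in the interior of $Y^{(j)}$.

Let $I$ be a component of $Y^{(j)}$, of length $mB^{-j}$. Every point of $I$ is within $2B^{-j}$ of $Y\cap I$, so Property \ref{pr:thin} gives $m/5\leq C_0m^{s'}$. Hence $m\leq C_1$, with $C_1$ independent of $B$.

The boxes of level $j\leq j_*$ are the components of $(Y^{(j)})^d$. The boxes of level $j_*+1$, called leaves, are the cubes
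\begin{equation}
y+[0,h/2]^k\times[-h/4,h/4]^{d-k},\qquad y\in Y^d.
\end{equation}
Boxes of one level are disjoint, and each box other than $Q_0$ lies in the interior of a parent box of the previous level. Points of $Y$ in different components of $Y^{(j+1)}$ are more than $B^{-j-1}$ apart, and any two points of $Y$ are more than $B^{-j_*-1}$ apart. By Property \ref{pr:thin}, a box therefore has at most $(C_0(C_1B)^{s'})^d$ children. Since $ds'<k$, we can fix $B$, independently of $J$, so that this number is at most $\lfloor B/3\rfloor^k$.

2. \emph{One generation.} For a box $Q$, let $\alpha_Q:V\to Q$ be the affine bijection with positive diagonal linear part. If $Q$ has children $Q_1,\dots,Q_m$, choose disjoint closed cubes $V_1,\dots,V_m$ of side $1/B$ in the interior of $V$, with centers on $\midsec(V)$. The bound on $m$ makes this possible.

There is a diffeomorphism $F_Q:V\to Q$ that equals $\alpha_Q$ near $\partial V$ and equals $\alpha_{Q_i}\circ\alpha_{V_i}^{-1}$ on each $V_i$. Indeed, the boxes $\alpha_Q(V_i)$ can be shrunk coordinatewise to tiny cubes, translated without collisions to the centers of the $Q_i$ (here we use $d\geq2$), and expanded to the $Q_i$. This motion extends to an isotopy supported in the interior of $Q$ \cite[Chapter 8]{hirsch1976}. For a leaf put $F_Q:=\alpha_Q$.

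After scaling by $B^j$ and translating, a box of level $j$ and its children have vertices in a fixed bounded part of $(4B)^{-1}\Z^d$. Only finitely many configurations can therefore occur, whatever $J$ is. Choosing one map for each configuration, we get
\begin{equation}\label{eq:derivative}
|DF_Q|\leq C_2B^{-j},\qquad|(DF_Q)^{-1}|\leq C_2B^j
\end{equation}
for every box $Q$ of level $j$.

3. \emph{All generations.} Define $G_Q:V\to Q$ recursively. For a leaf let $G_Q:=\alpha_Q$. Otherwise let $G_Q:=G_{Q_i}\circ\alpha_{V_i}^{-1}$ on each $V_i$, and $G_Q:=F_Q$ elsewhere. By induction, $G_Q$ is a diffeomorphism equal to $\alpha_Q$ near $\partial V$. It satisfies \eqref{eq:derivative} with the same $C_2$, because $\alpha_{V_i}^{-1}$ dilates by exactly $B$. Since $\midsec(V_i)\subset\midsec(V)$, the image $G_Q(\midsec(V))$ contains $\midsec(Q')$ for every leaf $Q'\subset Q$.

Take $G:=G_{Q_0}\circ\alpha_{Q_0}^{-1}$. As $Q_0$ is convex, the derivative bounds control the bi-Lipschitz constant.
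\end{proof}

\subsection{Construction of the Manifold}
\begin{proof}[Proof of Theorem \ref{thm:barrier}]
The first three steps build a smooth manifold $M_J\subset Q_0$ for a single scale. The fourth step assembles these manifolds.

1. \emph{Corrugation.} Let $n:=h^{-d(2d+3)}$, which is an integer, and let $\tau:=hn^{-d}$. Then $e^{-J^2}\leq\tau\leq h/2$ for large $J$. Choose $\chi\in C^\infty$ with compact support in the interior of $Q_0$ and $\chi=1$ on $[-2,2]^d$. Define
\begin{equation}
\psi(t):=\big(\sin^2(\pi nt),\dots,\sin^2(\pi n^{d-k}t)\big),\qquad\Sigma(x):=x+\tau\chi(x)\big(0,\psi(2x_1/h)\big),
\end{equation}
where $0\in\R^k$. We have $|D\Sigma-\mathrm{Id}|\leq C\tau n^{d-k}/h\leq C/n$. Hence $H_J:=\Sigma\circ G$ is a diffeomorphism of $Q_0$, equal to the identity near the boundary, with bi-Lipschitz constant at most $C$.

Put $M_J:=H_J(\midsec(Q_0))$. Since $\psi$ has period one and $Y\subset h\Z$, the manifold $M_J$ contains the sheets
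\begin{equation}\label{eq:sheets}
\Big\{y+\Big(\frac h2\,t,\ \tau\psi(t_1)\Big):t\in[0,1]^k\Big\},\qquad y\in Y^d.
\end{equation}
They lie in the disjoint slabs $y+[0,h/2]^k\times[0,\tau]^{d-k}$.

2. \emph{A sheet controls its slab.} We claim that every polynomial $P$ of degree at most $h^{-d}$ in each variable satisfies
\begin{equation}\label{eq:slab}
\int_{[0,1]^k}|P(t,\psi(t_1))|\,dt\geq c\norm{P}_{L^1(V)}.
\end{equation}
By the inequalities of Markov and Nikolskii, $|\nabla P|\leq Ch^{-d(2d+2)}\norm{P}_{L^1(V)}$ on $V$. If $t_1$ is uniform on $[0,1]$, its digits in base $n$ are independent and uniform. So the vector $(t_1,nt_1,\dots,n^{d-k}t_1)$ modulo one falls into each cube of the $1/n$-grid with the same probability. The left side of \eqref{eq:slab} therefore differs by at most $Ch^d\norm{P}_{L^1(V)}$ from
\begin{equation}
\int_{[0,1]^k}\int_{[0,1]^{d-k}}\big|P\big(t,\sin^2(\pi w_1),\dots,\sin^2(\pi w_{d-k})\big)\big|\,dw\,dt.
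\end{equation}
This integral is at least $(2/\pi)^d\norm{P}_{L^1(V)}$, because $\sin^2(\pi w_1)$ has density at least $2/\pi$ on $[0,1]$. This proves \eqref{eq:slab} for large $J$.

3. \emph{A function with vanishing moments.} Let $\mathcal{P}$ be the span of the monomials $x^i$ with
\begin{equation}\label{eq:space}
\min_ji_j\leq h^{2\theta-1},\qquad\max_ji_j\leq h^{-d}.
\end{equation}
Fix a smooth function $b$ that equals one on $[0,1/2]^d$ and is supported in $(-1/4,3/4)^d$. Put
\begin{equation}
\phi(x):=\sum_{y\in(A_{J-1})^d}b\Big(\frac{x-y}h\Big).
\end{equation}
Then $\norm{\phi}_{C^r}\leq C_rh^{-r}$, and $\phi$ is supported in the interior of $Q_0$. It equals one on the slabs with $y\in(A_{J-1})^d$ and zero on the other slabs. On the union of the slabs define
\begin{equation}
\lambda:=\lambda_{h/2}^{\otimes k}\otimes\lambda_\tau^{\otimes(d-k)},\qquad\sigma:=\sigma_{h/2}^{\otimes k}\otimes\sigma_\tau^{\otimes(d-k)}.
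\end{equation}
By Corollary \ref{cor:sigma}, $\sigma\lambda$ annihilates $\mathcal{P}$, since each monomial in \eqref{eq:space} has low degree in some variable. Hence, for all $p\in\mathcal{P}$,
\begin{equation}
C\int|\phi-p|\,d\lambda\geq\int\sigma(\phi-p)\,d\lambda=\int\sigma\phi\,d\lambda\geq2^{-d}q^{(J-1)d}\geq ch^{-ds}.
\end{equation}
On each slab $\phi-p$ is a polynomial, so we can rescale the slab to $V$ and apply \eqref{eq:slab}. The area element of a sheet \eqref{eq:sheets} is at least $(h/2)^k\,dt$. Summing over the slabs and using \eqref{eq:parameters}, we get
\begin{equation}\label{eq:distance}
\inf_{p\in\mathcal{P}}\int_{M_J}|\phi-p|\,d\Hk\geq ch^{k-ds}\geq ch^\theta.
\end{equation}
By the Hahn--Banach theorem there is a function $f$ on $M_J$ with $|f|\leq1$ that is orthogonal to $\mathcal{P}$ and satisfies $\int_{M_J}f\phi\,d\Hk\geq ch^\theta$.

4. \emph{One manifold for all $N$.} Let $x_*$ be the center of $V$, and let $J_0\geq4$ be large enough for all the statements above. For $J\geq J_0$, let $\Omega_J$ be the cube of side $1/(4J^2)$ centered at $x_*+e_1/J$. These cubes are disjoint, their centers lie on $\midsec(V)$, and they accumulate only at $x_*$.

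Let $H$ be the rescaled copy of $H_J$ on each $\Omega_J$, and the identity elsewhere. It is a uniform limit of diffeomorphisms of $V$ with a common bi-Lipschitz constant, so it is a bi-Lipschitz homeomorphism. It is smooth off $x_*$. It is differentiable at $x_*$ because $|H(x)-x|\leq C|x-x_*|^2$.

Given $N$, take the least $J\geq J_0$ with $h^{2\theta-1}\geq N^{1/d}$. Every $i\in\Gamma_N$ then satisfies \eqref{eq:space}. Transfer $f$ and $\phi$ from $Q_0$ to $\Omega_J$ and extend them by zero, and call the first function $f_N$. The space $\mathcal{P}$ is invariant under translations and dilations, so $f_N$ is orthogonal to $\Pi_{\Gamma_N}$ on $M$. Testing against the transferred $\phi$ gives
\begin{equation}
\norm{f_N\mu_M}_{-r}\geq c_rJ^{-2(k+r)}h^{r+\theta}\geq c_rh^{(1+2\theta)r}\geq c_rN^{-\frac{1+2\theta}{1-2\theta}\cdot\frac rd}.
\end{equation}
The choice of $\theta$ completes the proof.
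\end{proof}

\begin{remark}
By \eqref{eq:ambient}, the exponent in Theorem \ref{thm:barrier} is sharp up to $\varepsilon$. Since $\norm{f_N}_{L^1(\mu_M)}\to0$, the pairs $(M,\pm f_N)$ together with $(M,0)$ form a compact set in the total variation metric. The example thus satisfies the compactness hypothesis of \cite[Theorem 1]{hu2025}.
\end{remark}

\begin{remark}
The dual statement \eqref{eq:distance} concerns sparse polynomial approximation in general. For each $N$, some function in the unit ball of $C^r(V)$ has distance at least $c_rN^{-(1+\varepsilon)r/d}$ from $\Pi_{\Gamma_N}$, even in $L^1(\mu_M)$. Choosing a downward closed set of size $N$ after seeing the function does not help.
\end{remark}

\section{Further Developments}\label{sec:further}

\subsection{Optimality among All Bases}
The rate in Theorem \ref{thm:upper}(b) cannot be improved by changing the basis. The argument is a standard one from the theory of widths, and we include it for completeness.

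\begin{theorem}\label{thm:width}
Let $M$ be a $k$-dimensional Lipschitz manifold. For any $\phi_1,\dots,\phi_N\in C(V)$ there is $f$ with $|f|\leq1$ such that $\int f\phi_m\,d\mu_M=0$ for all $m$ and $\norm{f\mu_M}_{-r}\geq cN^{-r/k}$. The constant $c$ depends only on $M$, $r$ and $d$.
\end{theorem}
\begin{proof}
One bi-Lipschitz chart provides a radius $\rho=cN^{-1/k}$ and points $z_1,\dots,z_{2N}\in M$ with mutual distances greater than $4\rho$, such that the sets $S_j:=\{x\in M:|x-z_j|\leq\rho\}$ have measure at least $c/N$. For $f=\sum_j\xi_j\mathbf{1}_{S_j}$, orthogonality imposes $N$ homogeneous linear conditions on $\xi\in[-1,1]^{2N}$. An extreme point of the resulting polytope has at least $N$ coordinates equal to $\pm1$.

Test this $f$ against $c\rho^r\sum_j\operatorname{sgn}(\xi_j)\,b((x-z_j)/\rho)$, where $b$ is smooth, equals one on the unit ball and is supported in the ball of radius two. The test function has $C^r$ norm at most one, and the integral is at least $c\rho^r$.
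\end{proof}

\subsection{Meshes and Semialgebraic Manifolds}
Geometries used in practice often have edges and corners, so Theorem \ref{thm:upper} need not apply. Simplicial meshes and surfaces made of finitely many polynomial or rational patches are, however, semialgebraic. For exact data they can be treated by the usual reduction to standard monomials \cite[Chapters 2 and 9]{cox2015}.

\begin{theorem}\label{thm:mesh}
Let $M$ be a finite union of semialgebraic $k$-dimensional Lipschitz manifolds. Then, with constants depending on $M$, $r$ and $d$,
\begin{equation}
\E_r(M,\Lambda_N,0)\asymp N^{-r/k},\qquad\E_r(M,\{0,\dots,n-1\}^d,0)\asymp n^{-r}.
\end{equation}
\end{theorem}
\begin{proof}
Let $I$ be a set of $k+1$ coordinates. The projection of $M$ to $\R^I$ is semialgebraic of dimension at most $k$, so a nonzero polynomial $P_I(x_I)$ vanishes on $M$ \cite[Section 2.8]{bochnak1998}. Let $D$ bound the total degrees of the $P_I$.

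Divide a polynomial $p$ of total degree less than $m$, where $m\geq D$, by the $P_I$ in a graded monomial order. The remainder $\tilde p$ has total degree less than $m$ and equals $p$ on the common zero set of the $P_I$. None of its monomials is divisible by the leading monomial of a $P_I$. Each of them therefore has at most $k$ exponents that are $\geq D$, and so has type $(m,D)$.

For large $N$ we have $\sum_IP_I^2\in\Pi_{\Lambda_N}$. A positive measure $\nu$ with the same moments as $\mu_M$ on $\Lambda_N$ is then supported on the common zero set. For $m=\lfloor(N/D^d)^{1/k}\rfloor$ we also have $\tilde p\in\Pi_{\Lambda_N}$. Hence equality of the encoded vectors forces $\mu_M-\nu$ and $f\mu_M-g\nu$ to annihilate all polynomials of total degree less than $m$. Jackson's theorem gives the first upper bound, and it gives the second directly.

Both lower bounds follow from Theorem \ref{thm:width}. For the second, the division above shows that the $n^d$ tensor polynomials span a space of dimension at most $Cn^k$ on $M$.
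\end{proof}

For a sphere or a triangulated surface in $\R^3$, for example, $\mathcal{O}(n^2)$ Legendre moments give the same order of accuracy as the tensor grid of $n^3$ moments.

\section{Conclusions}\label{sec:conclusions}
We have determined how far the exponent of the Legendre-based MFE can be improved by downward closed sets of moments. On compact embedded $C^1$ manifolds, one explicit ordering of the basis raises it from $r/d$ to the optimal $r/k$, with a logarithmic loss that disappears for $C^\infty$ manifolds. On the class of Lipschitz manifolds no exponent larger than $r/d$ is possible, and a discontinuity of the tangent plane at a single point is enough to cause this.

Several questions remain. The bi-Lipschitz constant of our example depends on $\varepsilon$, and we do not know the best exponent for a fixed constant, or for Lipschitz graphs over planes that are not coordinate planes. Theorem \ref{thm:barrier} makes no claim about scattered index sets outside the hyperbolic cross. We also do not know whether the logarithm in Theorem \ref{thm:upper}(a) is needed. Finally, our results concern the information carried by the encoded vector; the cost of decoding and the numerical performance of the sparse encoder have not been studied here.

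\begin{thebibliography}{99}

\bibitem{andrievskii2005}
V.~V. Andrievskii.
On sparse sets with the Green function of the highest smoothness.
\emph{Comput. Methods Funct. Theory}, 5, 2005.

\bibitem{badger2019}
M.~Badger and V.~Vellis.
Geometry of measures in real dimensions via H\"older parameterizations.
\emph{J. Geom. Anal.}, 29, 2019.

\bibitem{bochnak1998}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}.
Springer, 1998.

\bibitem{bungartz2004}
H.-J. Bungartz and M.~Griebel.
Sparse grids.
\emph{Acta Numer.}, 13, 2004.

\bibitem{carleson2004}
L.~Carleson and V.~Totik.
H\"older continuity of Green's functions.
\emph{Acta Sci. Math. (Szeged)}, 70, 2004.

\bibitem{catala2022}
P.~Catala, M.~Hockmann, S.~Kunis, and M.~Wageringel.
Approximation and interpolation of singular measures by trigonometric polynomials.
arXiv:2203.10531, 2022.

\bibitem{cohen2015}
A.~Cohen and R.~DeVore.
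Approximation of high-dimensional parametric PDEs.
\emph{Acta Numer.}, 24, 2015.

\bibitem{cox2015}
D.~Cox, J.~Little, and D.~O'Shea.
\emph{Ideals, Varieties, and Algorithms}.
Springer, 4th edition, 2015.

\bibitem{decastro2012}
Y.~de~Castro and F.~Gamboa.
Exact reconstruction using Beurling minimal extrapolation.
\emph{J. Math. Anal. Appl.}, 395, 2012.

\bibitem{devore1993}
R.~A. DeVore and G.~G. Lorentz.
\emph{Constructive Approximation}.
Springer, 1993.

\bibitem{diederichs2021}
B.~Diederichs, M.~N. Kolountzakis, and E.~Papageorgiou.
How many Fourier coefficients are needed?
arXiv:2107.10348, 2021.

\bibitem{hirsch1976}
M.~W. Hirsch.
\emph{Differential Topology}.
Springer, 1976.

\bibitem{hu2025}
J.~Hu, P.~Jin, and W.~Zhang.
Manifold Function Encoder: Identifying different functions defined on different manifolds.
arXiv:2512.20227, 2025.

\bibitem{macmanus1999}
P.~MacManus.
Catching sets with quasicircles.
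\emph{Rev. Mat. Iberoamericana}, 15, 1999.

\bibitem{sauer2018}
T.~Sauer.
Prony's method in several variables: Symbolic solutions by universal interpolation.
\emph{J. Symbolic Comput.}, 84, 2018.

\bibitem{xu2026}
S.~Xu, W.~Zhang, J.~Hu, and P.~Jin.
MENO: Memory-efficient neural operator.
arXiv:2609.27739, 2026.

\bibitem{zhu2026}
A.~Zhu and P.~Jin.
Learning operators of geometry with an interface autoencoder.
arXiv:2609.29437, 2026.

\end{thebibliography}

\end{document}
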